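# Stochastic Graph Partition Without Annealing: Polynomial Mixing, Uniformly in Temperature, for Two-Label Segmentation of Noisy Piecewise Smooth Images

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic graph partition (SGP) algorithm of Barbu and Zhu, also called Swendsen–Wang cuts, samples a posterior by relabeling clusters grown with data-driven edge probabilities. Their main theorem shows that the chain is reversible and ergodic, but gives no rate. We supply a rate when the label set is finite and the edge probabilities are bounded away from 0 and 1. For any positive posterior, we bound the relaxation time in terms of a locality parameter and a local energy barrier. For attractive two-label posteriors the barrier disappears.

We then consider figure–ground segmentation, with an Ising prior, of a bounded piecewise smooth image observed in Gaussian noise of any fixed positive strength. With probability at least $1-1/N$, where $N$ is the number of pixels, SGP mixes from every initial state in $N^{C}$ steps, simultaneously at all temperatures $T>0$. The exponent $C$ does not depend on $T$. On the same instances, the Gibbs sampler and the classical Swendsen–Wang algorithm need time exponential in $1/T$. The upper bound also holds for any bounded signal on any connected graph of bounded degree, if the noise is strong enough.

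**Keywords:** graph partition, image segmentation, Swendsen–Wang cuts, mixing time, random field Ising model.

## 1 Introduction

Bayesian segmentation requires sampling a posterior on the labelings of a graph. The posteriors of interest are cold, and the single-site Gibbs sampler [14] gets trapped in their local modes. The Swendsen–Wang (SW) algorithm [23] relabels whole clusters, but builds them from the prior alone. Barbu and Zhu [2, 3] allowed arbitrary edge probabilities and arbitrary posteriors. Their Theorem 1 gives an acceptance rule under which the resulting SGP chain is reversible and ergodic. Their practical claim, that SGP converges quickly at low temperature without long annealing, rests on experiments.

The closest rigorous rates fall into two groups.

1. *Classical SW.* For the ferromagnetic Ising model, SW mixes in polynomial time on every graph when the field is zero [17] or has one sign [12]. It mixes in $O(\log N)$ steps for bounded degree and a fixed nonzero field [7]. A data term has both signs, and in that generality approximating the partition function is #BIS-hard [15]. Gaudron [13] studied the low-temperature convergence rate of SW for segmentation energies.

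2. *Single-site dynamics with random fields.* El Alaoui, Eldan, Gheissari and Piana [10] treat identically distributed fields on lattices. In particular they obtain polynomial mixing in the plane at each fixed temperature [10, §1.2.1]. Han [18] proves polynomial mixing on bounded-degree graphs under strong disorder. These bounds deteriorate as $T\to0$ with the energy held fixed.

We know of no earlier polynomial mixing bound for posteriors with noisy data of both signs that is uniform in the temperature. This paper makes three contributions. The first two assume edge probabilities bounded away from 0 and 1.

1. **A rate for every posterior.** Theorem 1 replaces ergodicity by an explicit bound on the relaxation time, for any positive posterior with finitely many labels. For attractive two-label posteriors, the couplings, data and temperature enter only through a locality parameter.

2. **Polynomial mixing without annealing.** Theorem 2 treats two-label posteriors with Gaussian noise in the data. It gives one polynomial bound on the worst-case mixing time, valid with high probability for all temperatures at once. It covers piecewise smooth images at any positive noise level, and arbitrary bounded signals on bounded-degree graphs at strong noise.

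3. **A separation.** Theorem 3 shows that neither the Gibbs sampler nor SW satisfies such a bound on noisy images.

Several ideas come from earlier work. Deriving Poincaré inequalities from couplings of conditional laws follows Chazottes, Redig and Völlering [6], and the path comparison follows [8]. Our couplings are versions of disagreement percolation [4], using a finite-size condition in the spirit of [20]. Martinelli, Olivieri and Schonmann [21] showed that in the plane, influence travelling along a boundary can be blocked. Using noise to bound the smallest energy decrement is standard in smoothed analysis [11]. Flips of limited clusters were studied numerically for random fields in [22]. Our one deep input is the decay of correlations in the planar random field Ising model [1, 9].

Section 2 gives the formulation and Section 3 recalls the algorithm. Section 4 proves the general rate, and Section 5 applies it to noisy images. Section 6 compares SGP with the classical samplers, and Section 7 discusses what remains open.

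## 2 Bayesian formulation

### 2.1 Labelings and cluster moves

Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices and degrees at most $\Delta$, where $\Delta\geq 2$. A labeling $x$ gives each vertex one of $r\ge2$ labels. A posterior $p$ is a strictly positive probability on labelings.

A *cluster move* takes a connected set $D$ on which $x$ is constant and gives all of $D$ one new label. Its *size* is $|D|$.

At most $(e\Delta)^{j-1}$ connected sets of $j$ vertices contain a given vertex [5]. Hence at most $(e\Delta)^k$ connected sets of size at most $k$ contain it.

For a chain reversible with respect to $p$, let $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. Let $t_{\rm mix}$ be the first time at which the total variation distance to $p$ is at most $1/4$ from every start. If all eigenvalues are nonnegative, then [19]

$$t_{\rm mix}\le\big\lceil t_{\rm rel}\,\ln(4/\min\nolimits_x p(x))\big\rceil. \tag{1}$$

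### 2.2 Figure–ground posteriors

An *attractive two-label posterior* at temperature $T$ is a law on $\{-1,+1\}^V$ of the form

$$p_T(x)\propto e^{-H(x)/T},\qquad H(x)=-\sum_{uv\in E}J_{uv}x_ux_v-\sum_{v}h_vx_v,\qquad J_{uv}\ge0. \tag{2}$$

It is a Markov random field. By the FKG inequality, its conditional laws increase stochastically with the labels conditioned on.

If figure and ground have Gaussian appearance models with a common variance, then $h_v$ is an affine function of the observed intensity. For an image with additive Gaussian noise this gives

$$h_v=a_v+\varepsilon g_v,\qquad |a_v|\le A, \tag{3}$$

where the *signal* $a$ is deterministic and the $g_v$ are independent standard normal variables. We do not assume that the image was drawn from the model.

On the $L\times L$ nearest-neighbor grid, call $v$ an *edge pixel* if $|a_u-a_v|>\eta$ for some neighbor $u$. The signal is *$(\kappa,R,\eta)$-regular* if every $3R\times3R$ square contains at most $\kappa R$ edge pixels.

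This is our meaning of "piecewise smooth". For example, let $F$ be a bounded function on the unit square. Suppose it is Lipschitz, with a common constant, on every segment that avoids a given finite family of compact regular $C^1$ arcs. Then there is a $\kappa$, depending only on the arcs, such that for every $R$ and $\eta$ the signal $a_v=F(v/L)$ is $(\kappa,R,\eta)$-regular for all large $L$.

## 3 Background: the SGP algorithm

Fix $\delta\in(0,1/2]$ and edge probabilities $q_{uv}\in[\delta,1-\delta]$. They may depend on the data and the temperature in any way. If $x$ is constant on $D$, let $c(x,D)$ be the product of $1-q_{uv}$ over the edges with $u\in D$, $v\notin D$ and $x_u=x_v$.

**One step of SGP from $x$** [2].

1. Turn on each edge $uv$ with $x_u=x_v$ independently, with probability $q_{uv}$.
2. Choose a component $D$ of the resulting graph, either uniformly (SGP-1) or as the component of a uniform vertex (SGP-2).
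3. Form $y$ by giving $D$ a uniformly chosen label, possibly its current one. Accept $y$ with probability
$$\min\Big\{1,\frac{c(y,D)\,p(y)}{c(x,D)\,p(x)}\Big\}.$$

The rejection-free version SGP-3 instead draws the label of $D$ with probability proportional to $c(y,D)p(y)$. Below, "SGP" means SGP-1 or SGP-2, and also SGP-3 when $r=2$.

Steps 1 and 2 select $D$ with probability $\nu_D\,c(x,D)$. Here $\nu_D$ is the probability that the edges turned on inside $D$ connect it, times the conditional probability of choosing $D$ given that it is a component. The second factor is at least $1/N$, and neither factor depends on the label of $D$. So for a cluster move $x\to y$ on $D$, the transition matrix of SGP-1 or SGP-2 satisfies

$$p(x)P(x,y)=\frac{\nu_D}{r}\min\{\pi_x,\pi_y\},\qquad \pi_x=c(x,D)p(x).$$

For SGP-3 with $r=2$, the right side is replaced by $\nu_D\pi_x\pi_y/(\pi_x+\pi_y)$, which is at least as large. Both expressions are symmetric in $x$ and $y$. This is the detailed balance proved in [2].

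A spanning tree of $D$ and the edges leaving $D$ together have at most $\Delta|D|$ edges. Therefore

$$p(x)P(x,y)\ge\frac{\delta^{\Delta|D|}}{rN}\min\{p(x),p(y)\}. \tag{4}$$

When $r=2$, the eigenvalues are nonnegative, so (1) applies. Indeed, SGP-1 and SGP-2 stay put with probability at least $1/2$. For SGP-3, the form $\langle f,Pf\rangle_p$ is a sum of terms $\nu_D(\pi_xf(x)+\pi_yf(y))^2/(\pi_x+\pi_y)$.

## 4 A convergence rate for general posteriors

Two labelings are *$k$-close* if they agree outside some connected set of at most $k$ vertices. The rate involves two parameters.

**Locality.** The posterior is *$k$-local* if $V$ has an ordered partition $Q_1,\dots,Q_m$ with the following property. For every $i$, every labeling $\tau$ of $Q_1\cup\dots\cup Q_{i-1}$, and all labelings $\xi\ne\xi'$ of $Q_i$, there is a coupling $(X,Y)$ of $p(\cdot\,|\,\tau,\xi)$ and $p(\cdot\,|\,\tau,\xi')$ with

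$$\Pr(X,Y\text{ are not }k\text{-close})\le\frac1{8N}.$$

**Barrier.** Let $b_k$ be the least $b\ge1$ with the following property. Whenever $x$ and $y$ agree outside a connected set $W$ with $|W|\le k$, they are joined by a path of at most $k$ cluster moves inside $W$, all of whose states $z$ satisfy $p(z)\ge\min\{p(x),p(y)\}/b$.

Every posterior is $N$-local, and single-site moves show that $b_k$ is finite. So the next theorem applies to every posterior, and it implies ergodicity. Write

$$\mathcal D_k(f)=\sum_{(z,z')}\min\{p(z),p(z')\}\,(f(z)-f(z'))^2,$$

where the sum is over ordered pairs related by a cluster move of size at most $k$.

**Theorem 1.** *If $p$ is $k$-local, then every function $f$ satisfies*

$$\operatorname{Var}_pf\le2k\,b_k\,(e\Delta r^2)^k\,\mathcal D_k(f). \tag{5}$$

*For all edge probabilities in $[\delta,1-\delta]$, SGP then has*

$$t_{\rm rel}\le4rNk\,b_k\,\big(e\Delta r^2\delta^{-\Delta}\big)^k. \tag{6}$$

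*For an attractive two-label posterior, $b_k=1$ for every $k$, whatever the couplings, data and temperature.*

**Proof.** We first bound the variance by differences across close pairs. We then route those pairs through cluster moves, and finally compute the barrier.

*Close pairs.* Assume $f$ has mean zero. Revealing $Q_1,\dots,Q_m$ in order and using the orthogonality of martingale increments gives

$$\operatorname{Var}_pf=\frac12\sum_{i,\tau}\sum_{\xi\ne\xi'}p(\tau)\,p(\xi|\tau)\,p(\xi'|\tau)\,\big(\mathrm E[f(X)-f(Y)]\big)^2,$$

where $(X,Y)$ is the coupling for $(i,\tau,\xi,\xi')$. Split the expectation according to whether $X$ and $Y$ are $k$-close. By Cauchy–Schwarz, its square is at most

$$2\,\mathrm E\big[(f(X)-f(Y))^2;\ k\text{-close}\big]+\frac1{2N}\big(\mathrm Ef(X)^2+\mathrm Ef(Y)^2\big).$$

For each $i$, the second term contributes at most $\operatorname{Var}_pf/(2N)$. Since $m\le N$, its total contribution is at most half the variance.

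In the first term, an ordered pair $(x,y)$ determines $(i,\tau,\xi,\xi')$, because $Q_i$ is the first part on which $x$ and $y$ differ. Its weight

$$p(\tau)\,p(\xi|\tau)\,p(\xi'|\tau)\Pr(X=x,Y=y)$$

is at most $p(x)$ and at most $p(y)$. Hence

$$\operatorname{Var}_pf\le2\sum_{(x,y)\ k\text{-close}}\min\{p(x),p(y)\}\,(f(x)-f(y))^2. \tag{7}$$

*Routing.* For each $k$-close pair, fix a set $W$ and a path as in the definition of $b_k$, with no repeated state. By Cauchy–Schwarz, the term of this pair in (7) is at most $kb_k$ times the sum of the terms of $\mathcal D_k(f)$ along its path.

Now fix a move $z\to z'$. If a path uses it, the corresponding $W$ contains the relabeled set, which leaves at most $(e\Delta)^k$ choices of $W$. Both $x$ and $y$ equal $z$ outside $W$, which leaves at most $r^{2k}$ pairs. This proves (5).

By (4), the Dirichlet form of $P$ satisfies

$$\frac12\sum_{x,y}p(x)P(x,y)(f(x)-f(y))^2\ge\frac{\delta^{\Delta k}}{2rN}\,\mathcal D_k(f). \tag{8}$$

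Together, (5) and (8) give (6).

*The barrier.* Let $p$ be as in (2), and let $x,y$ agree outside $W$. Checking each edge gives the submodular inequality

$$H(x\vee y)+H(x\wedge y)\le H(x)+H(y).$$

So some $z\in\{x\vee y,\ x\wedge y\}$ has $H(z)\le\max\{H(x),H(y)\}$.

Since $x$ and $z$ are comparable, $x$ is constant on the set where they differ. Flipping a component of that set is therefore a cluster move. Distinct components are not adjacent, so the energy change of each flip does not depend on which others have been made. Make the flips that lower the energy first, and then the rest. Along this path the energy never exceeds $\max\{H(x),H(z)\}$.

Go from $z$ to $y$ in the same way. The whole path stays inside $W$ and changes each vertex at most once, so it has at most $k$ moves. Thus $b_k=1$.

**End of Proof.**

## 5 Mixing at all temperatures on noisy images

**Theorem 2.** *Fix $J,\varepsilon,A,\kappa>0$, $\Delta\ge2$ and $\delta\in(0,1/2]$. There are $R$ and $\eta>0$, depending only on $J,\varepsilon,A,\kappa$, and a constant $C$, depending only on the fixed parameters, such that the following holds. Consider the posterior (2) with data (3) in either of two cases:*

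*(a) $G$ is the $L\times L$ grid (so $\Delta=4$), all $J_{uv}=J$, and the signal is $(\kappa,R,\eta)$-regular;*

*(b) $G$ is any connected graph with degrees at most $\Delta$, all $J_{uv}\in[0,J]$, and $\varepsilon\ge e^2\Delta^2J$.*

*Then, with probability at least $1-1/N$ over the noise, SGP satisfies*

$$t_{\rm mix}\le N^{C}$$

*simultaneously for all $T>0$ and all edge probabilities in $[\delta,1-\delta]$.*

Sections 5.1 and 5.2 show that $p_T$ is $O(\log N)$-local with high probability, with constants free of $T$. Theorem 1 then bounds the relaxation time. Section 5.3 removes the factor $1/T$ that (1) would introduce. Throughout, $\mathbb P$ and $\mathbb E$ refer to the noise.

### 5.1 Screening in the plane

We use the following result.

**Decay of correlations** (Aizenman, Harel and Peled [1, Theorem 1.1]). *Consider (2) on $\mathbb Z^2$ with constant coupling $J$ and $h_v=\bar a+\varepsilon g_v$. Let $\varphi_d$ be the increase in the probability of $x_0=+1$ when the labels on the sphere $\{|v|_1=d\}$ are changed from all $-1$ to all $+1$. Then*

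$$\mathbb E\varphi_d\le C_0e^{-c_0d}, \tag{9}$$

*where $C_0,c_0>0$ depend only on $J/\varepsilon$, and not on $T$, $\bar a$ or $d$.*

We take $C_0\ge1$, so that (9) also holds for $d=0$. The estimate says nothing near image edges or near pixels whose labels are already fixed. The next lemma handles both.

Tile $\mathbb Z^2$ by $R\times R$ squares, and call their nonempty intersections with the grid *cells*. The distance between two cells is the $\ell^\infty$ distance between their indices in the tiling. For a cell $Q$, let $B$ be the union of the cells at distance at most 1 from it.

Let $S$ be a union of cells of $B$ other than $Q$. Define

$$\theta_{Q,S}=\max_{\tau,\zeta,\zeta'}\big\|p_T(x_Q\in\cdot\mid\tau,\zeta)-p_T(x_Q\in\cdot\mid\tau,\zeta')\big\|_{\rm TV},$$

where $\tau$ labels $S$ and $\zeta,\zeta'$ label $V\setminus B$. Put $\theta_Q=\max_S\theta_{Q,S}$. This quantity depends only on the noise in $B$.

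**Lemma 1.** *There are $R$ and $\eta>0$, depending only on $J,\varepsilon,A,\kappa$, such that in case (a) we have $\mathbb E\theta_Q\le(16e^2)^{-9}$ for every cell $Q$ and every $T>0$.*

**Proof.** Fix one of the at most $2^8$ sets $S$. We find many disjoint rings around $Q$, each of which blocks a fixed fraction of the influence with a fixed probability.

*Step 1: choosing the rings.* Let $R\ge64$ and $w=\lfloor\sqrt R\rfloor$. For $1\le t\le R$, let $\Gamma_t$ be the set of pixels of $B\setminus S$ at $\ell^\infty$ distance $t$ from the $R\times R$ tile containing $Q$. Then $|\Gamma_t|\le12R$. For $w<t\le R-w$, put $\Lambda_t=\bigcup_{|t'-t|\le w}\Gamma_{t'}$.

Call a pixel of $B$ *singular* if it is an edge pixel or has a $\mathbb Z^2$-neighbor outside its own cell. There are at most $(\kappa+36)R$ singular pixels. Let $d(v)$ be the $\ell^1$ distance from $v$ to the nearest one, and set

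$$s_t=\sum_{v\in\Gamma_t}e^{-c_0d(v)/2},\qquad s=4(\kappa+36)\sum_{z\in\mathbb Z^2}e^{-c_0|z|_1/2}.$$

Then $\sum_ts_t\le sR/4$. Since $2w\le R/4$, at least $R/2$ values $t\in(w,R-w]$ have $s_t\le s$. From these, select at least $\sqrt R/6$ values that differ pairwise by at least $2w+1$. The corresponding sets $\Lambda_t$ are disjoint.

Choose $\rho>0$ with $C_0se^{-c_0\rho/2}\le1/24$, and put $n_0=\lceil se^{c_0\rho/2}\rceil$. These constants do not depend on $R$. For a selected $t$, write $\Gamma_t=\Gamma^0\cup\Gamma^1$, where $\Gamma^0$ consists of the pixels with $d(v)\le\rho$ and $\Gamma^1$ of the others. Then $|\Gamma^0|\le n_0$.

*Step 2: influence away from singular pixels.* Let $\mu^\pm$ be the law on $\Lambda_t$ when all other pixels are labeled $\pm1$. Put

$$\varphi(v)=\mu^+(x_v=1)-\mu^-(x_v=1)\ge0.$$

For $v\in\Gamma_t$, consider the $\ell^1$ ball about $v$ of radius $\min\{d(v),w\}$. It lies in the cell of $v$, and hence in $\Lambda_t$. On it, the signal differs from $a_v$ by at most $w\eta$.

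By monotonicity, $\varphi(v)$ is at most the influence on $v$ of the boundary sphere of this ball. Replacing the signal on the ball by the constant $a_v$ shifts the mean of a Gaussian vector by at most $3R\eta$ in Euclidean norm. This changes its law by at most $3R\eta/\varepsilon$ in total variation. So (9) gives

$$\mathbb E\varphi(v)\le C_0e^{-c_0d(v)}+C_0e^{-c_0w}+3R\eta/\varepsilon.$$

Take $R$ large enough that $12RC_0e^{-c_0w}\le1/24$, and put $\eta=\varepsilon/(864R^2)$. Summing over $\Gamma^1$ gives

$$\mathbb E\sum_{v\in\Gamma^1}\varphi(v)\le\frac18. \tag{10}$$

*Step 3: closing the gaps.* We want the data to hold $\Gamma^0$ in a fixed pattern without destroying (10). For a labeling $\xi$ of $\Gamma^0$, let

$$\Phi(\xi)=\sum_{v\in\Gamma^1}\big[\mu^+(x_v=1\mid\xi)-\mu^-(x_v=1\mid\xi)\big].$$

Average over $\xi$ drawn from $\mu^+$. The first term averages to $\mu^+(x_v=1)$. The second is increasing in $\xi$, and $\mu^+$ dominates $\mu^-$, so it averages to at least $\mu^-(x_v=1)$. Hence

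$$\min_\xi\Phi(\xi)\le\sum_{v\in\Gamma^1}\varphi(v).$$

Let $\xi^*$ be the first minimizer in a fixed order. By (10) and Markov's inequality, $\Phi(\xi^*)\le1/4$ with probability at least $1/2$.

Call $t$ a *screen* if $\Phi(\xi^*)\le1/4$ and $\xi^*_vh_v\ge4J$ for all $v\in\Gamma^0$. The function $\Phi$, and therefore $\xi^*$, does not depend on the noise in $\Gamma^0$. It follows that

$$\mathbb P(t\text{ is a screen})\ge p_1:=\tfrac12\,\mathbb P(\varepsilon g\ge4J+A)^{n_0},$$

where $g$ is standard normal. This event depends only on the noise in $\Lambda_t$. So the events for different selected $t$ are independent.

*Step 4: a screen contracts influence.* Let $t$ be a screen, and condition on any labels outside $\Lambda_t$. Each $v\in\Gamma^0$ takes the label $\xi^*_v$ with probability at least $1/2$, whatever the other labels are. So $x_{\Gamma^0}=\xi^*$ with probability at least $2^{-n_0}$.

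Given this event, the law on $\Gamma^1$ lies stochastically between $\mu^-(\cdot\,|\,\xi^*)$ and $\mu^+(\cdot\,|\,\xi^*)$. A monotone coupling shows that it is within total variation distance $\Phi(\xi^*)\le1/4$ of the latter. Any two such laws are therefore within $1/2$ of each other. Consequently, any two conditionings outside $\Lambda_t$ give laws on $\Gamma_t$ at distance at most $1-\omega$, where $\omega=2^{-n_0-1}$.

Let $t_1>\dots>t_j$ be the screens. Each set $S\cup\Gamma_{t_i}$ separates the inside of the ring from its outside. So, given $\tau$ and $\zeta$, the labels on $\Gamma_{t_1},\dots,\Gamma_{t_j},Q$ form a Markov chain whose transition kernels do not depend on $\zeta$. Its initial laws for $\zeta$ and $\zeta'$ are within $1-\omega$ of each other. Each transition to a further screen contracts total variation by the factor $1-\omega$. Hence $\theta_{Q,S}\le(1-\omega)^j$, and

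$$\mathbb E\theta_Q\le2^8(1-\omega p_1)^{\sqrt R/6}.$$

Neither $\omega$ nor $p_1$ depends on $R$ or $T$, so a large $R$ gives the claim.

**End of Proof.**

### 5.2 Locality of the posterior

From now on, $R$ and $\eta$ are as in Lemma 1. Put $\lambda=9R^2$ in case (a) and $\lambda=1$ in case (b).

**Lemma 2.** *In both cases of Theorem 2, for every $T>0$ and every integer $n\ge1$,*

$$\mathbb P(p_T\text{ is not }\lambda n\text{-local})\le8N^2e^{-n}.$$

**Proof.** *Case (a).* Let $Q_1,\dots,Q_m$ be the cells in any order, and fix $i,\tau,\xi,\xi'$. We construct $(X,Y)$ one cell at a time. Initially $Q_1,\dots,Q_i$ are revealed, and the set of *marked* cells is $\mathcal I=\{Q_i\}$.

While some unrevealed cell is at distance exactly 2 from the set $\mathcal I$, examine the first such cell $Q$. Sample $(X_Q,Y_Q)$ from an optimal coupling of the two conditional laws given the revealed labels. Add $Q$ to $\mathcal I$ if $X_Q\ne Y_Q$.

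When $Q$ is examined, no cell at distance 1 from it is marked. So $X$ and $Y$ agree on the revealed part $S$ of its block $B$. Each conditional law of $x_Q$ is a mixture, over $\zeta$, of the laws in the definition of $\theta_{Q,S}$. Thus, given the past, $Q$ is marked with probability at most $\theta_Q$.

When the process stops, let $W$ be the union of the cells within distance 1 of $\mathcal I$. This set is connected, and $|W|\le9R^2|\mathcal I|$. All cells at distance 2 from $\mathcal I$ are revealed, and $X=Y$ on every revealed cell outside $W$. By the Markov property, we can complete the coupling so that $X=Y$ outside $W$. So $X$ and $Y$ are $\lambda n$-close unless $|\mathcal I|>n$.

For a fixed set $\mathcal A$ of cells not containing $Q_i$, we have

$$\Pr(\mathcal A\subset\mathcal I)\le\prod_{Q\in\mathcal A}\theta_Q.$$

To see this, replace each factor $\theta_Q$ by the indicator that $Q$ is marked at the moment $Q$ is examined. The resulting product is a supermartingale.

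Join two cells when they are at distance 2. This gives a graph of degree at most 16. If $|\mathcal I|>n$, then the first $n$ cells marked after $Q_i$ form a set $\mathcal A$ such that $\mathcal A\cup\{Q_i\}$ is connected in this graph. For each $i$ there are at most $(16e)^n$ such sets. Hence, for all $i,\tau,\xi,\xi'$,

$$\Pr(|\mathcal I|>n)\le Z:=\sum_i\sum_{\mathcal A}\prod_{Q\in\mathcal A}\theta_Q.$$

Each $\mathcal A$ contains at least $n/9$ cells whose indices agree modulo 3 in both coordinates. Their blocks are disjoint, so their variables $\theta_Q$ are independent. Lemma 1 gives

$$\mathbb EZ\le N(16e)^n(16e^2)^{-n}=Ne^{-n}.$$

By Markov's inequality, $Z>1/(8N)$ has probability at most $8N^2e^{-n}$.

*Case (b).* Use single vertices as cells, and examine the unrevealed neighbors of $\mathcal I$. Now $W=\mathcal I$ is connected, and again we can take $X=Y$ outside $W$. An examined vertex $v$ is marked with probability at most

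$$\theta_v=\frac12\Big[\tanh\frac{h_v+\Delta J}{T}-\tanh\frac{h_v-\Delta J}{T}\Big].$$

The integral of this expression over $h_v\in\mathbb R$ equals $2\Delta J$ for every $T$. The density of $h_v$ is at most $1/(2\varepsilon)$, so $\mathbb E\theta_v\le\Delta J/\varepsilon$. The $\theta_v$ are independent, and the same count gives

$$\mathbb EZ\le N(e\Delta^2J/\varepsilon)^n\le Ne^{-n}.$$

We conclude as before.

**End of Proof.**

### 5.3 Proof of Theorem 2

We treat temperatures above and below an inverse polynomial threshold $T_*$ separately. Define the deterministic quantities

$$n=\lceil3\ln N+4\rceil,\quad k=\lambda n,\quad \mathcal N=N(e\Delta)^k,\quad K=2k(4e\Delta)^k,\quad \alpha=\frac{\delta^{\Delta k}}{2N},$$

$$M=\Delta JN+8N^2(A+\varepsilon),\qquad\gamma=\frac{\varepsilon}{8N\mathcal N\,2^{\Delta k}},\qquad T_*=\min\Big\{\frac{\gamma}{\ln(32K\mathcal N)},\ \frac{\alpha\gamma}{6N}\Big\},$$

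$$j_*=\lceil M/T_*\rceil,\qquad k'=\lambda\,(n+\lceil\ln j_*\rceil).$$

Then $k$ and $k'$ are $O(\log N)$. The quantities $M$, $1/\alpha$, $1/\gamma$ and $1/T_*$ are bounded by fixed powers of $N$.

Each of the following four events fails with probability at most $1/(4N)$.

- **(E1)** $\max H-\min H\le M$. The left side is at most $\Delta JN+2\sum_v|h_v|$, so Markov's inequality applies.

- **(E2)** Every cluster move of size at most $k$ changes $H$ by at least $\gamma$ in absolute value. The change is determined by $D$ and the labels on $D$ and its neighbors, so there are at most $\mathcal N2^{\Delta k+1}$ cases. In each case the change is Gaussian with standard deviation at least $2\varepsilon$. It lies in $(-\gamma,\gamma)$ with probability at most $\gamma/\varepsilon$.

- **(E3)** $p_{T_*}$ is $k$-local. This follows from Lemma 2.

- **(E4)** $p_{M/j}$ is $k'$-local for every $j=1,\dots,j_*$. This follows from Lemma 2 and a union bound.

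These events involve neither $T$ nor the edge probabilities. Assume that all four hold.

*Temperatures $T\ge T_*$.* Put $j=\lceil M/T\rceil\le j_*$. Then $|1/T-j/M|\le1/M$. By (E1), the ratio $p_T/p_{M/j}$ lies in $[e^{-1},e]$ everywhere.

By (E4) and Theorem 1, inequality (5) holds for $p_{M/j}$ with parameter $k'$ and $b_{k'}=1$. It therefore holds for $p_T$ with an extra factor $e^2$. By (8),

$$t_{\rm rel}\le8e^2Nk'\big(4e\Delta\delta^{-\Delta}\big)^{k'}.$$

Also $\ln(1/\min_xp_T(x))\le N\ln2+M/T_*$. So (1) bounds $t_{\rm mix}$ by a fixed power of $N$.

*Temperatures $T<T_*$.* Call $x$ a *trap* if no cluster move of size at most $k$ lowers its energy. There are at most $\mathcal N$ such moves from $x$. If $x$ is a trap, each of them raises the energy by at least $\gamma$, by (E2). Using (E3), apply (5) at temperature $T_*$ to the indicator of $x$:

$$p_{T_*}(x)\,\big(1-p_{T_*}(x)\big)\le2K\mathcal Ne^{-\gamma/T_*}\,p_{T_*}(x)\le\frac{p_{T_*}(x)}{16}.$$

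So every trap has $p_{T_*}(x)\ge15/16$, and there is at most one trap. A minimizer $x^*$ of $H$ is a trap, so it is the only one. Lowering the temperature increases its probability, so $p_T(x^*)\ge15/16$.

From any $x\ne x^*$, some move of size at most $k$ lowers the energy by at least $\gamma$. By (4), the chain makes that move with probability at least $\alpha$.

For uphill moves of any size, reversibility gives $P(x,y)\le e^{-(H(y)-H(x))/T}$. Separate the increases according to whether they exceed $2NT$. The expected positive part of the energy change is then at most

$$2NT+2^N\cdot2NT\,e^{-2N}\le3NT\le\alpha\gamma/2.$$

Thus the energy has drift at most $-\alpha\gamma/2$ until the chain hits $x^*$. By optional stopping and (E1), the expected hitting time is at most $2M/(\alpha\gamma)$.

Let $t=\lceil16M/(\alpha\gamma)\rceil$. From any start, the chain hits $x^*$ by time $t$ with probability at least $7/8$. By stationarity, a chain started at $x^*$ is elsewhere at any given time with probability at most $(1-p_T(x^*))/p_T(x^*)\le1/15$.

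So at time $t$ the chain is at $x^*$ with probability at least $1-1/8-1/15>3/4$. Since $p_T(x^*)>3/4$ as well, the total variation distance is below $1/4$. Hence $t_{\rm mix}\le t$, which is bounded by a fixed power of $N$.

**End of Proof.**

## 6 Comparison with the Gibbs sampler and SW

The random-scan Gibbs sampler is SGP-3 with $q_{uv}=0$. The SW algorithm uses $q_{uv}=1-e^{-2J/T}$ and then relabels each component according to its data. Neither choice stays in a fixed interval $[\delta,1-\delta]$ as $T\to0$, and both algorithms slow down.

**Theorem 3.** *Consider (2) and (3) on the $L\times L$ grid, with $L\ge4$, all $J_{uv}=J>0$ and $\varepsilon>0$. There is $c=c(J,\varepsilon,A)>0$ such that, with probability at least $1-e^{-cN}$, for all $T\le J/2$,*

$$t_{\rm mix}(\text{Gibbs})\ge\tfrac14\,e^{J/(2T)},\qquad t_{\rm mix}(\text{SW})\ge\frac{e^{2J/T}}{8N}.$$

**Proof.** Look for two adjacent interior pixels with fields in $[-15J/4,-7J/2]$ whose six other neighbors have fields at least $5J$. There are at least $N/64$ disjoint places for this pattern, and each has it with probability bounded below. So it occurs somewhere with probability at least $1-e^{-cN}$.

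Let $\mathcal F$ be the set of labelings equal to $+1$ on these eight pixels. Flipping the central pair lowers the energy of any labeling in $\mathcal F$ by at least $2J$. Hence $p_T(\mathcal F)\le e^{-2J/T}\le e^{-4}$.

In $\mathcal F$, each of the eight pixels has local field at least $J/4$. A Gibbs step therefore leaves $\mathcal F$ with probability at most $e^{-J/(2T)}$. Started in $\mathcal F$, the chain is still there after at most $e^{J/(2T)}/4$ steps with probability at least $3/4$. This gives the first bound.

The all-plus labeling lies in $\mathcal F$. The all-minus labeling also has probability at most $e^{-4}$, because some pixel has field at least $5J$. From either constant labeling, SW turns on every edge with probability at least $1-2Ne^{-2J/T}$, and the next state is then constant again. This gives the second bound.

**End of Proof.**

Two examples show why Theorem 2 assumes noise and two labels.

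*Without noise.* Take $a=0$ and $\varepsilon=0$ on the grid, and start from the all-plus labeling, which has probability at most $1/2$. Every move except the flip of the whole grid raises the energy, so the total probability of those moves tends to 0 with $T$. The whole grid can flip only if no pixel is isolated. Considering the larger checkerboard class shows that this has probability at most $(1-\delta^4)^{N/2}$. So for small $T$, the mixing time of SGP is exponential in $N$.

*With three labels.* On a single edge, charge energy 3 for unequal labels. Give the two endpoints the label costs $(0,10,1)$ and $(10,0,1)$. The state $(1,2)$ has energy 3, and the optimum $(3,3)$ has energy 2. Every cluster move from $(1,2)$ leads to energy at least 4. So the mixing time is at least a constant times $e^{1/T}$.

## 7 Discussion

Theorem 1 turns the ergodicity theorem of Barbu and Zhu into a convergence rate. Theorem 2 proves that, for two-label segmentation of noisy piecewise smooth images, SGP needs no annealing to mix in polynomial time. The reason is that noise confines dependence to sets of logarithmic size, and within such sets cluster moves meet no energy barrier. The minimizer of (2) can be found by maximum flow [16]. Theorem 2 shows that SGP also finds it at very low temperature, and that the same algorithm samples the posterior at every other temperature.

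The exponent $C$ from our proof is very large when the noise is weak. The bound also treats all edge probabilities in $[\delta,1-\delta]$ alike, so it does not measure the benefit of a well-trained discriminative model. Finally, regularity of the signal is used only in Lemma 1, to apply (9). If (9) holds uniformly over all bounded signals, the same proof gives Theorem 2(a) for every bounded image. We do not know whether it does.

## References

[1] M. Aizenman, M. Harel and R. Peled, "Exponential decay of correlations in the 2D random field Ising model", *J. Stat. Phys.*, 180, 2020. arXiv:1907.06459.

[2] A. Barbu and S.-C. Zhu, "Stochastic graph partition: generalizing the Swendsen-Wang method", UCLA report, 2003.

[3] A. Barbu and S.-C. Zhu, "Generalizing Swendsen-Wang to sampling arbitrary posterior probabilities", *IEEE Trans. on PAMI*, 27, 2005.

[4] J. van den Berg and C. Maes, "Disagreement percolation in the study of Markov fields", *Ann. Probab.*, 22, 1994.

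[5] C. Borgs, J. Chayes, J. Kahn and L. Lovász, "Left and right convergence of graphs with bounded degree", *Random Structures & Algorithms*, 42, 2013.

[6] J.-R. Chazottes, F. Redig and F. Völlering, "The Poincaré inequality for Markov random fields proved via disagreement percolation", *Indag. Math.*, 22, 2011.

[7] X. Chen, Z. Ju, T. Miao, Y. Yin and X. Zhang, "Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen-Wang dynamics", arXiv:2604.10525, 2026.

[8] P. Diaconis and L. Saloff-Coste, "Comparison theorems for reversible Markov chains", *Ann. Appl. Probab.*, 3, 1993.

[9] J. Ding and J. Xia, "Exponential decay of correlations in the two-dimensional random field Ising model", *Invent. Math.*, 224, 2021.

[10] A. El Alaoui, R. Eldan, R. Gheissari and A. Piana, "Fast relaxation of the random field Ising dynamics", arXiv:2311.06171, 2023.

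[11] M. Etscheid and H. Röglin, "Smoothed analysis of local search for the maximum-cut problem", *ACM Trans. Algorithms*, 13, 2017.

[12] W. Feng, H. Guo and J. Wang, "Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields", *Inform. and Comput.*, 2023. arXiv:2205.01985.

[13] I. Gaudron, "Rate of convergence of the Swendsen-Wang dynamics in image segmentation problems: a theoretical and experimental study", *ESAIM Probab. Stat.*, 1, pp. 259–284, 1997.

[14] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images", *IEEE Trans. on PAMI*, 6, 1984.

[15] L. A. Goldberg and M. Jerrum, "The complexity of ferromagnetic Ising with local fields", *Combin. Probab. Comput.*, 16, 2007.

[16] D. Greig, B. Porteous and A. Seheult, "Exact maximum a posteriori estimation for binary images", *J. Roy. Statist. Soc. B*, 51, 1989.

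[17] H. Guo and M. Jerrum, "Random cluster dynamics for the Ising model is rapidly mixing", *Ann. Appl. Probab.*, 28, 2018.

[18] Y. Han, "Glauber dynamics for random field Ising models on bounded degree graphs and MLSI", arXiv:2605.02002, 2026.

[19] D. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[20] F. Martinelli and E. Olivieri, "Approach to equilibrium of Glauber dynamics in the one phase region II: the general case", *Comm. Math. Phys.*, 161, 1994.

[21] F. Martinelli, E. Olivieri and R. Schonmann, "For 2-D lattice spin systems weak mixing implies strong mixing", *Comm. Math. Phys.*, 165, 1994.

[22] M. Newman and G. Barkema, "Monte Carlo study of the random-field Ising model", *Phys. Rev. E*, 53, 1996.

[23] R. H. Swendsen and J.-S. Wang, "Nonuniversal critical dynamics in Monte Carlo simulations", *Phys. Rev. Lett.*, 58, 1987.
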